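\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Computing Cauchy Transforms and Spectral Radii\\ on Hyperbolic Groups via Absorbing Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the spectral radius of a symmetric, irreducible, finitely supported random walk with rational probabilities on a non-elementary hyperbolic group can be computed to $N$ digits in time polynomial in $N$. More generally, let $\mu$ be the spectral measure of a self-adjoint matrix with rational coefficients over the group algebra of a fixed hyperbolic group. Examples include certain free convolutions with amalgamation over an infinite-dimensional algebra. We compute the first $N$ moments of $\mu$ exactly in polynomial time. We also compute $N$ digits of the Cauchy transform at a point $z$ with $\operatorname{Im}z\ge2^{-N}$, and of the right endpoint $b$ of the support. The cost is polynomial in $N$, the input size, and $\int|z-t|^{-1}\mathrm d\mu(t)$, where $z=b+2^{-N}$ for the endpoint. This integral is $O(N)$ if $\mu$ has a bounded density. The method rests on the fact that an absorbing ball screens the resolvent up to an error that is doubly exponentially small in its radius. The degrees of the polynomial bounds depend on the group and its generators.
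\end{abstract}

%=====================================================================
\section{Introduction}

Let $a_1,b_1,a_2,b_2$ be free generators of a free group, and set $x_j=\frac18(a_j+a_j^{-1}+b_j+b_j^{-1})$. The operator $x_1+x_2$ describes the simple random walk. Its spectral measure is the free additive convolution of those of $x_1$ and $x_2$, and its spectral radius is $\sqrt7/4=0.6614\ldots$ Now impose the relation $[a_1,b_1]=[a_2,b_2]$, which gives the fundamental group of a surface of genus two. The summands are still free, but only with amalgamation over the algebra generated by the commutator, which is the algebra of bounded functions on a circle. No formula is known for the new measure. The best published bounds that we know for its right endpoint are
\[
0.662772\le\|x_1+x_2\|\le0.662816,
\]
due to Gou\"ezel~\cite{Gouezel2015} and Nagnibeda~\cite{Nagnibeda1999}.

The same computational problem appears in the physics of hyperbolic lattices. The difficulty is that balls grow exponentially and a fixed fraction of their points lies on the boundary. For instance, Mosseri and Vidal~\cite{Mosseri2023}, who work with clusters of up to about $10^9$ sites, obtain twenty moments in the example above. On any hyperbolic group, the $2n$th moment determines the spectral radius up to $O(n^{-1}\log n)$, by Theorem~\ref{thm:rd} below. If moments are found by enumerating a ball, this gives $N$ digits at a cost that is doubly exponential in $N$.

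\paragraph{Related literature.}
Scalar free convolutions of sufficiently regular measures can be computed with rapid convergence~\cite{Olver2012,Cortinovis2023,Chen2024}. Our starting point is the work of Cortinovis and Ying~\cite{Cortinovis2023}. They compute the support, the Cauchy transform, and the density, and they ask about supports with several components and about operator-valued free probability. Operator-valued convolutions are described by a fixed-point equation~\cite{Belinschi2017}, but in the example above its unknown lies in an infinite-dimensional space. On free groups, finite systems of equations or variational formulas are available~\cite{Lalley1993,Lehner1999}. The computability of norms in group algebras is studied in~\cite{Fritz2014}, and the complexity of the word problem of hyperbolic groups, which underlies the counting of moments, in~\cite{Lohrey2005}.

The closest predecessor of our main estimate comes from the proofs of Ancona's inequalities~\cite{Ancona1988} at the spectral radius by Gou\"ezel and Lalley~\cite{GouezelLalley2013} and Gou\"ezel~\cite{Gouezel2014}. For symmetric random walks, \cite{Gouezel2014} shows that the paths going around a ball have doubly exponentially small total weight. That argument uses positivity of the weights and a real spectral parameter.

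\paragraph{Contributions.}
We consider a self-adjoint matrix with rational coefficients over the group algebra of a fixed hyperbolic group. Let $\mu$ be its spectral measure, let $b=\max\operatorname{supp}\mu$, and let $\kappa(z)=\int|z-t|^{-1}\mathrm d\mu(t)$. We give deterministic algorithms for
\begin{itemize}
\item the first $N$ moments, exactly, in time polynomial in $N$ (Theorem~\ref{thm:cauchy});
\item $N$ digits of the Cauchy transform at $z$, for $\operatorname{Im}z\ge2^{-N}$, in time polynomial in $N$ and $\kappa(z)$ (Theorem~\ref{thm:cauchy});
\item $N$ digits of $b$, in time polynomial in $N$ and $\kappa(b+2^{-N})$ (Theorem~\ref{thm:edge}).
\end{itemize}
The dependence on the input size is also polynomial. For symmetric irreducible random walks on non-elementary groups, $\kappa(b+2^{-N})$ is bounded. Hence, for finite support and rational probabilities, the spectral radius is computable in polynomial time (Corollary~\ref{cor:radius}). To our knowledge this is new even for the surface group of genus two. Under explicit regularity assumptions on $\mu$, we obtain the same conclusion for the endpoints of gaps and for values of the density (Corollary~\ref{cor:density}).

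The main estimate, Theorem~\ref{thm:screen}, requires no positivity and remains useful exponentially close to the spectrum. Its proof combines the rapid decay property with an absorbing potential, the conjugation method of Combes and Thomas~\cite{Combes1973}, and Kato's factorization of perturbations~\cite{Kato1966}. It allows us to store the resolvent on a ball of logarithmic radius. We then use two familiar numerical ideas: the Newton--Schulz iteration with recompression~\cite{Hackbusch2008}, and analytic continuation in geometrically shrinking steps, as in~\cite{Hoeven1999}.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects the facts that we need about hyperbolic groups. Sections~\ref{sec:cauchy} and~\ref{sec:edge} describe the algorithms, and Section~\ref{sec:error} proves their correctness and bounds their cost. Section~\ref{sec:applications} contains the applications, and Section~\ref{sec:conclusions} discusses limitations.

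%=====================================================================
\section{Preliminaries on hyperbolic groups}\label{sec:prelim}

\paragraph{Notation.}
Let $\Gamma$ be a group with identity $e$ and a finite symmetric generating set $S$. We write $|g|$ for the word length, and $B_n$ and $\Gamma_n$ for the ball and the sphere of radius $n$ about $e$. The Gromov product is $(g|h)=\frac12(|g|+|h|-|g^{-1}h|)$. We assume that $\Gamma$ is \emph{hyperbolic}: for some integer $\delta\ge1$,
\begin{equation}\label{eq:hyp}
(g|h)\ge\min\{(g|y),(y|h)\}-\delta\qquad\text{for all }g,h,y\in\Gamma.
\end{equation}
We put $\varepsilon=1/(2\delta)$. The group is \emph{non-elementary} if it has no cyclic subgroup of finite index, and it is then nonamenable. Up to the end of Section~\ref{sec:error}, the constants $C$ and those in $O(\cdot)$ depend only on $(\Gamma,S)$. Time means the number of bit operations.

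\subsection{The spectral measure and its Cauchy transform}

We identify a function $f:\Gamma\to M_k(\mathbb C)$ with the operator on $\ell^2(\Gamma,\mathbb C^k)$ whose kernel is $f(g,h)=f(g^{-1}h)$. Products of operators correspond to convolutions. The symbol $\|\cdot\|$ denotes the operator norm, and $\chi_U$ is the projection onto vectors supported in $U\subset\Gamma$. The formula $\tau(f)=k^{-1}\operatorname{Tr}f(e)$ defines a faithful trace on the bounded operators of this form, and
\begin{equation}\label{eq:l2}
\|f\|_2^2:=\sum_g\|f(g)\|^2\le k\,\tau(ff^*)\le k\|f\|^2 .
\end{equation}
If $x$ is bounded and self-adjoint, its \emph{spectral measure} $\mu$ is defined by $\int t^n\mathrm d\mu(t)=\tau(x^n)$. The support of $\mu$ is the spectrum of $x$. Off the support we set
\[
G(z)=\int\frac{\mathrm d\mu(t)}{z-t}=\tau\big((z-x)^{-1}\big),\qquad \kappa(z)=\int\frac{\mathrm d\mu(t)}{|z-t|}.
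\]
The function $G$ is the \emph{Cauchy transform} of $\mu$.

\begin{definition}
An \emph{input} is a self-adjoint $x$ that is supported in $B_1$, takes values in $M_k(\mathbb Q(i))$, and satisfies $\sum_g\|x(g)\|\le1$. We write $\langle x\rangle$ for the number of bits needed to list its entries, and $\langle z\rangle$ for that of a number $z\in\mathbb Q(i)$.
\end{definition}

The spectrum of an input lies in $[-1,1]$. Any finitely supported self-adjoint $x$ with entries in $\mathbb Q(i)$ becomes an input after enlarging $S$ and dividing by an integer. For the surface group in the introduction, this covers $x_1+x_2$ and every self-adjoint polynomial in $x_1,x_2$ with rational coefficients.

\subsection{Three consequences of hyperbolicity}

\begin{theorem}[Rapid decay~\cite{Jolissaint1990,Harpe1988}]\label{thm:rd}
There are constants $C,D$ such that $\|u*v\|_2\le C(1+n)^D\|u\|_2\|v\|_2$ whenever $u,v\in\ell^2(\Gamma)$ and one of them is supported in $B_n$.
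\end{theorem}

Applying this to pointwise norms gives, for matrix-valued $f$,
\begin{align}
\|f\|&\le C(1+n)^D\|f\|_2\qquad\text{if $f$ is supported in $B_n$},\label{eq:rd1}\\
\|f\chi_{B_n}\|&\le C(1+n)^D\|f\|_2\qquad\text{for every $f$}.\label{eq:rd2}
\end{align}

Fix an order on $S$. The \emph{normal form} of $g$ is the lexicographically first shortest word that represents $g$. Every subword of a normal form is a normal form.

\begin{theorem}[\cite{Epstein1992,Bridson1999}]\label{thm:auto}
The normal forms are recognized by a deterministic finite automaton, and the word problem of $\Gamma$ can be solved in polynomial time. Moreover, suppose that two geodesics start within distance $r$ of each other and end within distance $r$ of each other. If they are traversed at unit speed and stopped at their endpoints, then they remain within distance $O(r+1)$.
\end{theorem}

The last fact is a form of the standard construction of visual metrics. It is proved in Appendix~\ref{sec:appendix}. The set $\Omega_y$ below consists of the points that lie opposite to $y$, as seen from $e$.

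\begin{lemma}\label{lem:cutoff}
For $y\in\Gamma$, let $\Omega_y=\{g\ne y:(y|g)\le2\delta\}$. There is a function $\varphi:\Gamma\to[0,1]$ such that $\varphi(y)=0$, $\varphi=1$ on $\Omega_y$, and $|\varphi(g)-\varphi(gs)|\le8\cdot2^{-\varepsilon|g|}$ for all $g\in\Gamma$ and $s\in S$.
\end{lemma}

%=====================================================================
\section{An algorithm for the Cauchy transform}\label{sec:cauchy}

\begin{theorem}\label{thm:cauchy}
Fix a hyperbolic group $\Gamma$ and a generating set $S$. There are deterministic algorithms that, given an input $x$ and an integer $N\ge1$, do the following.
\begin{enumerate}
\item[(a)] Compute $\tau(x),\ldots,\tau(x^N)$ exactly, in time $(N+\langle x\rangle)^{O(1)}$.
\item[(b)] Given also $z\in\mathbb Q(i)$ with $\operatorname{Im}z\ge2^{-N}$, compute $G(z)$ with error at most $2^{-N}$, in time $(N+\langle x\rangle+\langle z\rangle+\kappa(z))^{O(1)}$.
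\end{enumerate}
\end{theorem}

The algorithms use two positive integer parameters. The first, $L$, governs the precision. The second, $A$, is a bound for $\kappa$ that will be found by doubling. We always require $kA\le2^L$ and $L\ge L_0$, where $L_0\ge4$ is a sufficiently large constant depending on $(\Gamma,S)$. We set
\begin{equation}\label{eq:param}
K=48\delta\lceil\log_2(LkA)\rceil,\quad B=B_K,\quad \ell=2K,\quad M=L^5,\quad m=L^2,\quad \varrho=2^{-L^2}.
\end{equation}
Note that $2^{O(K)}=(LkA)^{O(1)}\le2^{O(L)}$.

\begin{assumptions}\label{ass:main}
A pair $(z,x)$, consisting of a number $z\in\mathbb Q(i)$ and an input $x$, is called \emph{admissible} if
\[
|z|\le4,\qquad\operatorname{Im}z\ge0,\qquad\operatorname{dist}(z,\operatorname{supp}\mu)\ge2^{-L},\qquad\kappa(z)\le A.
\]
\end{assumptions}

For an admissible pair we write $T=z-x$ and $R=T^{-1}$, so that $\|T\|\le5$ and $\|R\|\le2^L$. A \emph{table} is a function $f:B_{6K}\to M_k(\mathbb Q(i))$. Its \emph{error} for $T$ is $\max_{g\in B_{6K}}\|f(g)-R(g)\|$. We call the table \emph{rough} if the error is at most $2^{-L^2/2}$, and \emph{accurate} if it is at most $2^{-M}$. An accurate table gives $G(z)$ up to $2^{-M}$.

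The algorithm is built in four steps, each of which uses the previous one.
\begin{enumerate}
\item Extend a table to a function on the whole group.
\item Turn a rough table into an accurate one.
\item Move an accurate table to a nearby admissible pair.
\item Approach the real axis by a sequence of such moves.
\end{enumerate}

\subsection{Step 1: Extending a table to the group}

Define
\[
W=\chi_B(x+i)\chi_B .
\]
Adding $W$ to $T$ deletes all the edges inside $B$ and puts an absorbing potential on $B$. We also regard $W$ as a matrix of size $k|B|$. For a function $f$, we introduce the matrices of the same size
\[
f[g]=\big(f(y^{-1}gy')\big)_{y,y'\in B},\qquad\Sigma_f=W(1+f[e]W)^{-1}.
\]
If $f$ is a table, then $f[g]$ is defined for $|g|\le2\ell$.

For $|g|\ge2\ell$, write $g=wg'$, where $w$ is given by the first $\ell$ letters of the normal form. Define recursively
\begin{equation}\label{eq:extension}
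Y_f(g)=\begin{cases}f[g]&\text{if }|g|<2\ell,\\ f[w]\,\Sigma_f\,Y_f(g')&\text{if }|g|\ge2\ell.\end{cases}
\end{equation}
The \emph{extension} $X_f(g)$ is the $(e,e)$ block of $Y_f(g)$. The reason for this definition is that $R[g]$ is extremely close to $R[w]\Sigma_RR[g']$, as we prove in Section~\ref{sec:error}.

\subsection{Step 2: Refining a table}

One Newton--Schulz step replaces $f$ by the restriction to $B_{6K}$ of
\begin{equation}\label{eq:newton}
2X_f-X_fTX_f .
\end{equation}
The result is rounded to $M+L+3$ binary places, which changes each value by at most $2^{-M-2}$ in norm. To \emph{refine} a table for $T$ means to perform $L$ such steps. Each value of~\eqref{eq:newton} is an infinite sum, but it can be found exactly.

\begin{proposition}\label{prop:exact}
Let $f$ be a table such that $X_f$ is defined and $\|X_f\|_2<\infty$. The entries of $X_fTX_f$ on $B_{6K}$ lie in $\mathbb Q(i)$, and they can be computed in time polynomial in $2^K$ and the bit sizes of $f,z,x$.
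\end{proposition}

\begin{proof}
Write $X=X_f$. It suffices to compute, for $a\in B_{6K}$, $s\in B_1$, and matrix indices $p,q,p',q'$, the sum
\begin{equation}\label{eq:sum}
\sum_{g\in\Gamma}X(g)_{pq}\,X(s^{-1}g^{-1}a)_{p'q'} .
\end{equation}
It converges absolutely by the Cauchy--Schwarz inequality.

Regard $X(\cdot)_{pq}$ as a function on words that vanishes outside the normal forms. Its value at $s_1\cdots s_n$ has the form $\alpha H_{s_1}\cdots H_{s_n}\beta$, with a row $\alpha$, a column $\beta$, and matrices of size $k2^{O(K)}$. To see this, read the word from the left while keeping the state of the automaton of Theorem~\ref{thm:auto}, a buffer of fewer than $2\ell$ letters, and a row vector of length $k|B|$. The vector starts as the coordinate vector $(e,p)$. Whenever the buffer reaches $2\ell$ letters, remove its first $\ell$ letters $w$ and multiply the vector by $f[w]\Sigma_f$. At the end, if the word is accepted and the buffer represents $r$, multiply by column $(e,q)$ of $f[r]$. This reproduces~\eqref{eq:extension}. By transposition, the function $v\mapsto X(v^{-1})_{p'q'}$, where $v^{-1}$ is the formally inverted word, has a representation of the same size.

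Both functions vanish on words that are not geodesic. Thus~\eqref{eq:sum} is a sum over pairs of geodesic words $(u,v)$ with $u^{-1}av=s$ in $\Gamma$. Pad the shorter word with blanks, which act as identity matrices, and let $u_j,v_j$ be the prefixes of length $j$. By Theorem~\ref{thm:auto}, all the elements $u_j^{-1}av_j$ lie in a ball of radius $O(K)$. Keeping track of this element gives a deterministic automaton, constructible in time $2^{O(K)}$, that selects the required padded pairs among pairs of geodesic words. The tensor product of the three representations gives
\[
F(t):=\sum_{(u,v)}t^{\max\{|u|,|v|\}}X(u)_{pq}X(v^{-1})_{p'q'}=\alpha'(1-tH')^{-1}\beta',
\]
where $\alpha',H',\beta'$ are explicit, have entries in $\mathbb Q(i)$, and have size $k^22^{O(K)}$.

By Cramer's rule, $F$ is a quotient of two polynomials, which can be computed in polynomial time by evaluating determinants and interpolating. The series converges absolutely for $|t|\le1$. Therefore, after common factors $t-1$ are cancelled, the quotient is regular at $t=1$, and its value there is~\eqref{eq:sum}.
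\end{proof}

\subsection{Step 3: Moving to a nearby pair}

Suppose that we have an accurate table for $T=z-x$ and want one for $T'=z'-x'$. Let $T_t=(1-t)T+tT'$ and $t_j=j\varrho$ for $0\le j<m$. A \emph{move} from $T$ to $T'$ consists of the following operations.
\begin{enumerate}
\item For each $j$, refine the given table for $T_{t_j}$.
\item Interpolate the $m$ resulting tables by a polynomial in $t$ of degree less than $m$, and evaluate it at $t=1$.
\item Refine the result for $T'$.
\end{enumerate}
The move is \emph{safe} if $\|(T-T')T^{-1}\|\le\frac12$ and the pairs $(1-t)(z,x)+t(z',x')$ are admissible for all rational $t\in[0,1]$.

\subsection{Step 4: Approaching the real axis}\label{sec:step4}

In Theorem~\ref{thm:cauchy}(b) we may assume $|z|\le1$. Indeed, divide $x$ and $z$ by $q=\lceil|z|\rceil$ and increase $N$ by $\lceil\log_2q\rceil$. This replaces $G(z)$ by $qG(z)$, and $\kappa(z)$ by $q\kappa(z)\le\max\{3,2\kappa(z)\}$. We follow the points
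\[
z_n=\operatorname{Re}z+i\eta_n,\qquad\eta_0=3,\qquad\eta_{n+1}=\max\{\eta_n/2,\operatorname{Im}z\}.
\]
The algorithm starts with $A=1$ and proceeds as follows.
\begin{enumerate}
\item[(i)] Set $L=L_0+N+\lceil\log_2(kA)\rceil$ and $n=0$. Starting from the exact table for the scalar operator $z_0$, move to $z_0-x$.
\item[(ii)] If $z_n=z$, return the computed value of $G(z_n)$.
\item[(iii)] From the computed values, find an integer $s_n\in[\sigma_n,\sigma_n+2]$, where $\sigma_n=\sum_{j\le n}|G(z_j)|$. If $8s_n>A$, double $A$ and go back to (i).
\item[(iv)] Move from $z_n-x$ to $z_{n+1}-x$, increase $n$ by one, and go back to (ii).
\end{enumerate}

\begin{remark}[Comparison with~\cite{Cortinovis2023}]
In~\cite{Cortinovis2023}, values of the Cauchy transform away from the support are carried to the support in a single extrapolation, and the amplification of errors limits the number of usable terms. Here each extrapolation covers at most half of the remaining distance, and Step 2 restores the lost digits before the next one.
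\end{remark}

%=====================================================================
\section{An algorithm for the endpoint of the support}\label{sec:edge}

\begin{theorem}\label{thm:edge}
Fix a hyperbolic group $\Gamma$ and a generating set $S$. There is a deterministic algorithm that, given an input $x$ and an integer $N\ge1$, computes $b=\max\operatorname{supp}\mu$ with error at most $2^{-N}$, in time $(N+\langle x\rangle+\kappa(b+2^{-N}))^{O(1)}$.
\end{theorem}

We use the algorithm of Section~\ref{sec:step4} along the real axis, starting at $z_0=3$. The distance from $z_n$ to the support is now unknown, so it has to be estimated. Put $\zeta_j=z_n+j\varrho$ for $0\le j<m$. By partial fractions,
\begin{equation}\label{eq:Phi}
\Phi:=\int\prod_{j<m}\frac1{\zeta_j-t}\,\mathrm d\mu(t)=\sum_{j<m}G(\zeta_j)\prod_{l\ne j}\frac1{\zeta_l-\zeta_j}.
\end{equation}
We replace (ii) by the following instruction.
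\begin{enumerate}
\item[(ii$'$)] Refine a copy of the current table for each $\zeta_j-x$. Let $\widetilde\Phi$ be the real part of the resulting approximation of~\eqref{eq:Phi}. Let $\Delta$ be the largest integer power of $2$ with $(4\Delta)^m\widetilde\Phi\le1$. If $\Delta\le2^{-N-4}$, return $z_n$. Otherwise set $z_{n+1}=z_n-\Delta$.
\end{enumerate}

%=====================================================================
\section{Error analysis}\label{sec:error}

We begin with the estimate on which the method depends. Once the ball $B$ is made absorbing, almost nothing passes from one side of it to the other.

\begin{theorem}[Screening by an absorbing ball]\label{thm:screen}
Let $(z,x)$ be admissible. Then $T+W$ has a bounded inverse $\widetilde R$, and
\begin{equation}\label{eq:scatter}
\|(1+R[e]W)^{-1}\|\le3,\qquad R=\widetilde R+R\,\Sigma_R\,R .
\end{equation}
Moreover, for every $y\in\Gamma$,
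\begin{equation}\label{eq:screen}
\sum_{g\in\Omega_y}\|\widetilde R(y,g)\|^2\le2^{O(L)}\mathrm e^{-2M}.
\end{equation}
\end{theorem}

\begin{proof}
Write $\widetilde T=T+W=z-\widetilde x+i\chi_B$, where $\widetilde x=x-\chi_Bx\chi_B$ is self-adjoint. For every vector $u$,
\begin{equation}\label{eq:dissipative}
\operatorname{Im}\langle u,\widetilde Tu\rangle\ge\|\chi_Bu\|^2 .
\end{equation}
If $\widetilde Tu=0$, then $\chi_Bu=0$, so $Tu=0$ and $u=0$. Since $\widetilde T$ is a finite-rank perturbation of an invertible operator, it is invertible. Applying~\eqref{eq:dissipative} to $u=\widetilde R\chi_Bv$ gives $\|\chi_B\widetilde R\chi_B\|\le1$. The resolvent identity yields
\[
(1+RW)(1-\widetilde RW)=1,\qquad\widetilde R=R-R(W-W\widetilde RW)R .
\]
Compressing the first identity to $B$ shows that $(1+R[e]W)^{-1}=1-\chi_B\widetilde RW$ on $\ell^2(B,\mathbb C^k)$. Since $\|W\|\le2$, we obtain~\eqref{eq:scatter} and $\|\Sigma_R\|\le6$.

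Next we bound $\widetilde R$ between decaying weights. Let $\omega$ be multiplication by $2^{-\varepsilon|g|/4}$. By~\eqref{eq:l2}, we have $\||R|^{1/2}\|_2^2\le k\kappa(z)\le kA$. Hence~\eqref{eq:rd2}, followed by summation over spheres, gives
\[
\big\||R|^{1/2}\chi_{B_n}\big\|\le C(1+n)^D\sqrt{kA},\qquad\big\||R|^{1/2}\omega\big\|\le C\sqrt{kA}.
\]
The operator $R$ is normal, so $R=|R|^{1/2}U|R|^{1/2}$ with $U$ unitary. As $\Sigma_R=\chi_B\Sigma_R\chi_B$, it follows from~\eqref{eq:scatter} that
\begin{equation}\label{eq:weighted}
\|\omega\widetilde R\omega\|\le C(kA)^2(1+K)^{2D}.
\end{equation}
The distance from $z$ to the spectrum does not appear in this bound.

Let $\varphi$ be the function of Lemma~\ref{lem:cutoff} for the point $y$. Then $\mathrm e^{-M\varphi}\widetilde T\mathrm e^{M\varphi}=\widetilde T+V$, where
\[
V(g,h)=-\widetilde x(g,h)\big(\mathrm e^{M(\varphi(h)-\varphi(g))}-1\big).
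\]
This vanishes unless $g$ and $h$ are adjacent and $n=\max\{|g|,|h|\}>K$. By~\eqref{eq:param}, we have $2^{\varepsilon K/4}\ge(LkA)^6$. Thus $M|\varphi(h)-\varphi(g)|\le8M2^{-\varepsilon n}\le1$ for such a pair, and
\[
\|V(g,h)\|\le16M2^{-\varepsilon n}\|x(g^{-1}h)\| .
\]
By the Schur test, $V=\omega V_0\omega$ with $\|V_0\|\le16M2^{-\varepsilon K/2}\le1$. Together with~\eqref{eq:weighted}, this gives
\[
\|\omega\widetilde R\omega\|\,\|V_0\|\le CL^5(kA)^2\,2^{-\varepsilon K/4}\le C/L\le\tfrac12 .
\]
Consequently
\[
\mathrm e^{-M\varphi}\widetilde R\,\mathrm e^{M\varphi}=(\widetilde T+V)^{-1}=\widetilde R-\widetilde R\omega V_0\big(1+\omega\widetilde R\omega V_0\big)^{-1}\omega\widetilde R .
\]
The right-hand side has norm $2^{O(L)}$, because $\|\widetilde R\|\le2^L+6\cdot2^{2L}$. Since $\varphi(y)=0$ and $\varphi=1$ on $\Omega_y$, we get $\|\chi_{\{y\}}\widetilde R\chi_{\Omega_y}\|\le2^{O(L)}\mathrm e^{-M}$. This operator has rank at most $k$, and passing to the Hilbert--Schmidt norm proves~\eqref{eq:screen}.
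\end{proof}

The extension~\eqref{eq:extension} involves arbitrarily long products. The next result shows that the errors in these products remain under control.

\begin{theorem}[Error in the extension]\label{thm:extension}
Let $(z,x)$ be admissible and let $f$ be a rough table with error $\theta$. Then $X_f$ is defined and
\[
\|X_f-R\|\le2^{O(L)}\big(\theta+\mathrm e^{-M/2}\big).
\]
\end{theorem}

\begin{proof}
Put $\gamma=2^{-2L}/200$. For matrix-valued functions on $\Gamma$, define
\[
\|F\|_*=\sum_{n\ge0}\mathrm e^{\gamma n}\|F|_{\Gamma_n}\|_2,\qquad(F\odot F')(g)=\sum_{j=0}^nF(s_1\cdots s_j)F'(s_{j+1}\cdots s_n),
\]
where $s_1\cdots s_n$ is the normal form of $g$. The product is associative because subwords of normal forms are normal forms. For fixed $j$ and $n$, splitting a normal form embeds $\Gamma_n$ in $\Gamma_j\times\Gamma_{n-j}$, so $\|F\odot F'\|_*\le\|F\|_*\|F'\|_*$. The functions of finite norm, with values in matrices of size $k|B|$, therefore form a unital Banach algebra.

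\emph{Decay of the resolvent.} We have $R=\frac1{25}\sum_{j\ge0}T^*(1-TT^*/25)^j$. The $j$th term is supported in $B_{2j+1}$ and has norm $O(\mathrm e^{-8\gamma j})$. By~\eqref{eq:l2}, the restriction of $R$ to $\{|g|\ge n\}$ has $\|\cdot\|_2$-norm at most $2^{O(L)}\mathrm e^{-4\gamma n}$. Let $\mathbf R(g)=R[g]$ for $|g|\ge\ell$, and $\mathbf R(g)=0$ otherwise. Summing over the $|B|^2$ blocks, and using $|y^{-1}gy'|\ge|g|-2K$, we find
\begin{equation}\label{eq:decay}
\|\mathbf R|_{\Gamma_n}\|_2\le2^{O(L)}\mathrm e^{-4\gamma n},\qquad\|\mathbf R\|_*\le2^{O(L)}.
\end{equation}

\emph{The residual.} Let $P_f$ equal $f[g]\Sigma_f$ on $\Gamma_\ell$, let $Z_f$ equal $f[g]$ on $\{\ell\le|g|<2\ell\}$, and let both vanish elsewhere. Define $P_R$ and $Z_R$ in the same way. We have $\|f[g]-R[g]\|\le|B|\theta$ for $|g|<2\ell$. By~\eqref{eq:scatter}, the matrix $\Sigma_f$ exists, and
\begin{equation}\label{eq:perturb}
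\|P_f-P_R\|_*+\|Z_f-Z_R\|_*\le2^{O(L)}\theta .
\end{equation}
Define $E$ by
\begin{equation}\label{eq:residual}
(1-P_R)\odot\mathbf R=Z_R+E .
\end{equation}
It vanishes for $|g|<2\ell$. For $g=wg'$ as in~\eqref{eq:extension}, it equals $R[g]-R[w]\Sigma_RR[g']$. By~\eqref{eq:scatter}, its $(y,y')$ block is $\widetilde R(y_1,y_2)$, where $y_1=w^{-1}y$ and $y_2=g'y'$.

We claim that $y_2\in\Omega_{y_1}$. Indeed, $(w^{-1}|y_1)\ge|w|-K=K>2\delta$, and likewise $(y_2|g')\ge K>2\delta$. Two applications of~\eqref{eq:hyp} give
\[
0=(w^{-1}|g')\ge\min\{(w^{-1}|y_1),(y_1|y_2),(y_2|g')\}-2\delta,
\]
so $(y_1|y_2)\le2\delta$. Also $y_2\ne y_1$, since $(y_1|y_1)=|y_1|\ge K$.

For fixed $w,y,y'$, the map $g'\mapsto y_2$ is injective. Summing~\eqref{eq:screen} over the $2^{O(L)}$ triples $(w,y,y')$ gives $\|E\|_2\le2^{O(L)}\mathrm e^{-M}$. On the other hand, \eqref{eq:decay} and~\eqref{eq:residual} give $\|E|_{\Gamma_n}\|_2\le2^{O(L)}\mathrm e^{-4\gamma n}$. Taking the geometric mean of the two bounds on each sphere, we obtain
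\begin{equation}\label{eq:E}
\|E\|_*\le2^{O(L)}\mathrm e^{-M/2}.
\end{equation}

\emph{Stability.} Let $\mathbf R'$ and $E'$ be the restrictions of $\mathbf R$ and $E$ to elements whose length is divisible by $\ell$. Put $\Pi=1+\mathbf R'\Sigma_R$, so that $\|\Pi\|_*\le2^{O(L)}$. Restricting~\eqref{eq:residual} to those elements and multiplying by $\Sigma_R$ gives $(1-P_R)\odot\Pi=1+E'\Sigma_R$. Hence
\[
(1-P_f)\odot\Pi=1+F,\qquad F=E'\Sigma_R-(P_f-P_R)\odot\Pi .
\]
By~\eqref{eq:perturb}, \eqref{eq:E}, and $\theta\le2^{-L^2/2}$, we have $\|F\|_*\le\frac12$. Therefore $J=\Pi\odot(1+F)^{-1}$ is a right inverse of $1-P_f$, with $\|J\|_*\le2^{O(L)}$.

Let $\mathbf Y$ be the restriction of $Y_f$ to $\{|g|\ge\ell\}$. The recursion~\eqref{eq:extension} says that $(1-P_f)\odot\mathbf Y=Z_f$. Thus
\[
(1-P_f)\odot(\mathbf Y-\mathbf R)=H,\qquad H=Z_f-Z_R-E+(P_f-P_R)\odot\mathbf R .
\]
An equation of this form has only one solution among all functions, by induction on $|g|$. It follows that $\mathbf Y-\mathbf R=J\odot H$. Taking the $(e,e)$ block, and including the elements with $|g|<\ell$, we get $\|X_f-R\|_*\le2^{O(L)}(\theta+\mathrm e^{-M/2})$. Finally, applying~\eqref{eq:rd1} to each sphere gives $\|X_f-R\|\le C\gamma^{-D}\|X_f-R\|_*$.
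\end{proof}

\begin{corollary}[Error in the refinement]\label{cor:refine}
For an admissible pair, refinement turns a rough table into an accurate one. The time is polynomial in $L$, $A$, and the bit sizes of the data.
\end{corollary}

\begin{proof}
We have $R-(2X_f-X_fTX_f)=(R-X_f)T(R-X_f)$. By Theorem~\ref{thm:extension}, one step changes an error $\theta\le2^{-L^2/2}$ into an error of at most
\[
2^{O(L)}(\theta^2+\mathrm e^{-M})+2^{-M-2}\le\max\{\theta^{3/2},2^{-M}\}.
\]
Hence $L$ steps suffice. The cost of a step is bounded by Proposition~\ref{prop:exact}, and rounding keeps the bit sizes polynomial.
\end{proof}

\begin{proposition}[Error in a move]\label{prop:move}
A safe move turns an accurate table for $T$ into an accurate table for $T'$. The time is polynomial in $L$, $A$, and the bit sizes of the data.
\end{proposition}

\begin{proof}
Let $Q=(T-T')T^{-1}$, so that $T_t^{-1}=T^{-1}(1-tQ)^{-1}$ and $\|T_t^{-1}-T^{-1}\|\le t2^L$. The given table has error at most $2^{-M}+m\varrho2^L$ for each $T_{t_j}$. It is therefore rough, and the $m$ refined tables are accurate.

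Let $p$ be the polynomial of degree less than $m$ that interpolates the exact inverses $T_{t_j}^{-1}$. Then
\[
T_1^{-1}-p(1)=T_1^{-1}\prod_{j<m}(1-t_j)Q(1-t_jQ)^{-1}.
\]
After multiplication by $T$, this is an identity between rational functions of $Q$, so it suffices to check it for a scalar $Q\ne0$. In that case $1-(1-tQ)Tp(t)$ is the polynomial of degree at most $m$ that vanishes at the nodes and equals $1$ at $t=1/Q$, which gives the formula.

Each factor in the product has norm at most $\frac12$. Each Lagrange basis polynomial has modulus at most $\varrho^{-m}=2^{L^4}$ at $t=1$. The extrapolated table thus has error at most $2^{L-m}+m2^{L^4-M}\le2^{-L^2/2}$, and Corollary~\ref{cor:refine} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cauchy}]
(a) Let $q$ be the least common denominator of the entries of $x$. Take $A=2$ and $L=L_0+N+\lceil\log_2(2kq^N)\rceil$. The pair $(1,\varrho x)$ is admissible, and the table of the identity operator has error at most $2\varrho$. One refinement gives $\sum_{n\ge0}\varrho^n\tau(x^n)$ up to $2^{-M}$.

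Let $n\le N$, and suppose that the moments of order less than $n$ are known. Subtracting their contribution and dividing by $\varrho^n$ gives $\tau(x^n)$ with error at most
\[
2\varrho+2^{-M}\varrho^{-n}\le3\varrho<\frac1{2kq^N}.
\]
Since $kq^n\tau(x^n)$ is an integer, rounding recovers it exactly.

(b) The first move is safe, since $\|x/z_0\|\le\frac13$ and $z_0$ is at distance at least $2$ from $[-1,1]$. For the later moves we show that
\begin{equation}\label{eq:sigma}
\tfrac14\kappa(z_n)\le\sigma_n\le(n+1)\kappa(z_n).
\end{equation}
The upper bound holds because $|G|\le\kappa$ and $\kappa(z_j)$ increases with $j$. For the lower bound, fix $t\in[-1,1]$ and let $r=\max\{|\operatorname{Re}z-t|,\eta_n\}$. Some $j\le n$ satisfies $r\le\eta_j\le2r$, and for this $j$,
\[
-\operatorname{Im}\frac1{z_j-t}\ge\frac1{2\eta_j}\ge\frac1{4r}\ge\frac1{4|z_n-t|}.
\]
The corresponding terms for the other indices are positive. Summing over $j$ and integrating proves~\eqref{eq:sigma}.

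The step from $z_n$ to $z_{n+1}$ is at most half the distance from $z_n$ to the spectrum. On this segment, $\kappa\le2\kappa(z_n)\le8s_n$. So every move that passes the test (iii) is safe, and all the tables are accurate by Proposition~\ref{prop:move}. A run has $O(N)$ moves. By~\eqref{eq:sigma}, the parameter $A$ never exceeds $O(N(1+\kappa(z)))$, which gives the stated cost.
\end{proof}

It remains to analyze the estimate of the distance in Section~\ref{sec:edge}.

\begin{lemma}[Error in the step size]\label{lem:step}
Suppose that $(z_n,x)$ is admissible, $b<z_n\le3$, and the current table is accurate. Let $d=z_n-b$. Then (ii$'$) gives $d/16\le\Delta\le d/2$.
\end{lemma}

\begin{proof}
We first show that $I=[b-2^{-L-2},b]$ satisfies $\mu(I)\ge2^{-O(L)}$. Let $r=2^{2L}$. The operator $(2+x)^r$ is supported in $B_r$ and has norm $(2+b)^r$. By~\eqref{eq:rd1} and~\eqref{eq:l2},
\[
\int\Big(\frac{2+t}{2+b}\Big)^{2r}\mathrm d\mu(t)\ge\frac1{Ck(1+r)^{2D}}\ge2^{-O(L)}.
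\]
The integrand is at most $1$ on $I\cap\operatorname{supp}\mu$, and at most $\exp(-2^L/6)$ on the rest of the support. This proves the bound for $\mu(I)$.

For $t\in I$ we have $\zeta_j-t\le3d/2$. Hence
\[
2^{-O(L)}(3d/2)^{-m}\le\Phi\le d^{-m}.
\]
The pairs $(\zeta_j,x)$ are admissible, and the current table is rough for them, with error at most $2^{-M}+m\varrho2^{2L}$. After refinement, $|\widetilde\Phi-\Phi|\le m2^{L^4-M}$. Since $\Phi\ge5^{-m}$, we get $\Phi/2\le\widetilde\Phi\le2\Phi$. As $m=L^2$ and $L$ is large, taking $m$th roots gives $d/2\le\widetilde\Phi^{-1/m}\le2d$. The result follows from $4\Delta\le\widetilde\Phi^{-1/m}<8\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Let $d_n=z_n-b$, so that $2\le d_0\le4$. The first move is safe as before. Suppose that $(z_n,x)$ is admissible, $0<d_n\le d_0$, and the current table is accurate. If the algorithm stops, Lemma~\ref{lem:step} gives $d_n\le16\Delta\le2^{-N}$. Otherwise it gives
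\[
2^{-N-4}<\Delta\le d_n/2\le d_{n+1}\le15d_n/16 .
\]
The inequalities~\eqref{eq:sigma} hold here because $\kappa=G$ to the right of $b$. So a move that passes the test (iii) is again safe, and the hypotheses hold for $n+1$. A run has $O(N)$ moves. At every point visited, $\kappa(z_n)\le\kappa(b+2^{-N-4})\le16\kappa(b+2^{-N})$. Thus $A$ never exceeds $O(N(1+\kappa(b+2^{-N})))$, which gives the stated cost.
\end{proof}

%=====================================================================
\section{Applications}\label{sec:applications}

In this section, constants may also depend on the fixed operator $x$. A real number is \emph{computable in polynomial time} if it can be approximated with error $2^{-N}$ in time polynomial in $N$.

\subsection{The spectral radius}

\begin{corollary}\label{cor:radius}
Let $\Gamma$ be a non-elementary hyperbolic group. Let $x:\Gamma\to M_k(\mathbb Q)$ be finitely supported and self-adjoint, with nonnegative entries, and assume that the weighted graph it defines on $\Gamma\times\{1,\ldots,k\}$ is connected. Then $\|x\|$ is computable in polynomial time. In particular, this holds for the spectral radius of every symmetric, irreducible, finitely supported random walk on $\Gamma$ with rational probabilities.
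\end{corollary}

\begin{proof}
Since the entries are nonnegative, $b=\|x\|=\limsup_nx^n(v,v)^{1/n}$ for every vertex $v$. By Theorem~\ref{thm:edge}, it suffices to show that $G$ is bounded on $(b,\infty)$. This follows if $\sum_nb^{-n}x^n(v,v)<\infty$ for every $v$. We recall the classical argument, due to Guivarc'h; see~\cite{Woess2000}.

If one of these sums diverges, then $x\phi=b\phi$ has a positive solution that is unique up to scaling~\cite{VereJones1967}. Each translate of $\phi$ is then a multiple of $\phi$. Hence $x(u,v)\phi(v)/(b\phi(u))$ is the transition kernel of an irreducible, recurrent, $\Gamma$-invariant Markov chain. Its successive visits to $\Gamma\times\{1\}$ form an irreducible recurrent random walk on $\Gamma$. A nonamenable group carries no such walk~\cite{Woess2000}.
\end{proof}

\begin{example}
Corollary~\ref{cor:radius} applies to the simple random walk on every surface group of genus at least two. It also applies to the adjacency operator of every regular tiling of the hyperbolic plane by compact polygons. Indeed, the symmetry group of such a tiling has a surface subgroup of finite index, which acts freely on the vertices with finitely many orbits.
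\end{example}

\subsection{Gaps and densities}

\begin{corollary}\label{cor:density}
Let $\Gamma$ be hyperbolic, and let $x:\Gamma\to M_k(\mathbb Q(i))$ be finitely supported and self-adjoint.
\begin{enumerate}
\item[(a)] Let $c$ be a finite endpoint of a component of $\mathbb R\setminus\operatorname{supp}\mu$. If $\mu([c-r,c+r])=O(r)$ as $r\to0$, then $c$ is computable in polynomial time.
\item[(b)] If $\mu$ has a H\"older continuous density $p$ in a neighborhood of a rational point $u$, then $p(u)$ is computable in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Choose a rational $u$ in the component such that $c$ is the unique point of the support nearest to $u$. The spectral measure of $-(x-u)^2$ has right endpoint $b'=-(c-u)^2$, and it gives mass $O(r)$ to $[b'-r,b']$. A dyadic decomposition shows that its function $\kappa$ is $O(N)$ at $b'+2^{-N}$. Theorem~\ref{thm:edge} computes $b'$, and $c$ is one of $u\pm\sqrt{-b'}$.

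(b) Let $\alpha\in(0,1)$ be a H\"older exponent. The Poisson integral formula gives $-\pi^{-1}\operatorname{Im}G(u+i\eta)=p(u)+O(\eta^\alpha)$. Also $\kappa(u+i\eta)=O(\log(2/\eta))$ for $\eta\le1$. Apply Theorem~\ref{thm:cauchy}(b) with $\eta=2^{-C'N}$, for a sufficiently large integer $C'$.
\end{proof}

Both assumptions hold when $\mu$ has square-root behavior in the sense of~\cite{Cortinovis2023}. Without any regularity assumption, the Cauchy transform can still be evaluated in polynomial time at most points that are exponentially close to the real axis.

\begin{corollary}\label{cor:most}
Fix an input $x$ and a number $\nu>0$. The algorithm of Theorem~\ref{thm:cauchy}(b) runs in time polynomial in $N$ for all but a fraction $N^{-\nu}$ of the points $z=(j+i)2^{-N}$, where $j$ is an integer with $-2^N\le j<2^N$.
\end{corollary}

\begin{proof}
For $t\in[-1,1]$, the average of $|z-t|^{-1}$ over these points is
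\[
\frac12\sum_j\frac1{|j+i-2^Nt|}\le1+\sum_{n=1}^{2^{N+1}}\frac1n\le4N .
\]
Hence the average of $\kappa$ is at most $4N$. By Markov's inequality, $\kappa\le4N^{\nu+1}$ outside a fraction $N^{-\nu}$ of the points.
\end{proof}

%=====================================================================
\section{Conclusions}\label{sec:conclusions}

When $\kappa$ is of moderate size, the resolvent on a hyperbolic group can be recovered to high accuracy from its values on a ball of logarithmic radius. This gives polynomial-time algorithms for moments and for spectral radii of symmetric random walks. It also gives a guaranteed method for those operator-valued free convolutions that come from group algebras of hyperbolic amalgamated products, although freeness is never used in the proofs.

Three limitations should be kept in mind. First, the results concern complexity only. The constants in~\eqref{eq:param} are far too large for practical use, and we have not improved the numerical bounds for the surface group. Second, for coefficients of arbitrary sign, and in the interior of the spectrum, we have not proved that $\kappa$ grows polynomially in $N$ at every point. It equals at least a constant times $2^N$ next to an atom, and the regularity in Corollary~\ref{cor:density} is an assumption. Whether the norm of every rational group algebra element of a hyperbolic group is computable in polynomial time is left open. Third, nonsymmetric walks are not covered, because the proof of Theorem~\ref{thm:screen} uses self-adjointness.

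\appendix

\section{Proof of Lemma~\ref{lem:cutoff}}\label{sec:appendix}

We follow the usual chain construction~\cite[Chapter III.H]{Bridson1999}. Let $r(g,h)=2^{-\varepsilon(g|h)}$. By~\eqref{eq:hyp},
\begin{equation}\label{eq:quasi}
r(g,h)\le\sqrt2\max\{r(g,v),r(v,h)\}\qquad\text{for all }g,h,v\in\Gamma .
\end{equation}
For a chain $g_0,\ldots,g_n$ with $n\ge1$, let $\Lambda=\sum_{j=1}^nr(g_{j-1},g_j)$ be its weight. We show by induction on $n$ that $r(g_0,g_n)\le2\Lambda$. Choose the largest $j$ such that the part from $g_0$ to $g_j$ has weight at most $\Lambda/2$. Then $j<n$, and the part from $g_{j+1}$ to $g_n$ also has weight at most $\Lambda/2$. Therefore $r(g_0,g_j)$, $r(g_j,g_{j+1})$, and $r(g_{j+1},g_n)$ are at most $\Lambda$, where we omit the first if $j=0$ and the last if $j+1=n$. At most two applications of~\eqref{eq:quasi} complete the induction.

For $g\ne h$, let $d_\varepsilon(g,h)$ be the infimum of the weights of chains from $g$ to $h$, and let $d_\varepsilon(g,g)=0$. This is a metric, with $r/2\le d_\varepsilon\le r$ off the diagonal. For $g\in\Omega_y$ we have $d_\varepsilon(y,g)\ge\frac12\,2^{-2\varepsilon\delta}=\frac14$. For $s\in S$ we have $(g|gs)\ge|g|-1$, so $d_\varepsilon(g,gs)\le2\cdot2^{-\varepsilon|g|}$. The function $\varphi(g)=\min\{1,4d_\varepsilon(y,g)\}$ has the required properties. \qed

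\end{document}
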